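\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noadjust]{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{A Max--Min Adaptive Control Framework for Time-Varying Formations with Gains Linear in the Network Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive coupling lets agents reach a formation without knowing the Laplacian eigenvalues, but it does not by itself scale to large networks. We show that, already for scalar unstable agents, the standard node-based and edge-based adaptive laws require gains exponential in the number $N$ of agents on certain unweighted digraphs. We then give an adaptive controller that achieves feasible time-varying formations for identical stabilizable linear agents on every digraph with a directed spanning tree. It uses relative measurements of individual in-neighbors and, unless the digraph is strongly connected, coarsely synchronized clocks. It needs no messages and no knowledge of a tree or of $N$. For bounded initial errors and any chosen $p>1$, its gains are $O(N)$ and its peak error is $O(D^p)$, where $D<N$ is the depth of the digraph. For exponentially unstable agents, no relative-feedback controller with polynomial peak error improves this worst-case gain order by more than a factor $\ln N$. For scalar unstable agents with local diffusive laws that do not use $N$, the order is exact.
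\end{abstract}

\begin{IEEEkeywords}
Adaptive control, directed graphs, formation control, multi-agent systems, scalability.
\end{IEEEkeywords}

\section{Introduction}
In a time-varying formation (TVF), agents keep prescribed moving offsets from one another. In time-varying formation tracking (TVFT), the offsets are measured from one or more leaders \cite{oh,dong}. Consensus-based designs choose their coupling gain from the smallest real part of a nonzero Laplacian eigenvalue. An agent in a large network can hardly know this number, so the gains are often adapted online.

Three kinds of adaptive laws are common. \emph{Edge-based} laws, designed for undirected graphs, integrate the squared disagreement across each edge \cite{yu12,li13}. \emph{Node-based} laws multiply the summed disagreement of an agent by one adaptive gain. They cover leader--follower digraphs \cite{li15,lv17}, all digraphs with a directed spanning tree (DST) \cite{lv22}, formations \cite{hu}, and classes of disturbed agents with partial state information \cite{stoorvogel}. \emph{DST-based} laws adapt only the weights of a spanning tree \cite{yu15,yu18}. Yue, Baldi, Cao, Li and De Schutter \cite{yue} developed these into a framework for TVF and TVFT, in which the tree is known beforehand and each agent also receives the states of its children. In a simulation, their law converged faster than a node-based one.

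These results guarantee finite gains. To our knowledge, none of them bounds the gains and transients on general digraphs by a polynomial in the number $N$ of agents, although large networks are the reason for adapting. Such a bound is not automatic: averaging on a digraph can be exponentially slow \cite{olshevsky,moran}, and strengthening an edge can slow it further \cite{wu}. We therefore ask how large adaptive gains must be, and whether a tree must be known to keep them small.

The main contribution is a controller that exploits the shortest paths of the digraph without identifying them (Theorem~\ref{main}). It applies to identical stabilizable linear agents on any digraph with a DST. Each agent adapts one scalar and measures its in-neighbors individually. Unless the digraph is strongly connected, the agents also need clocks that agree to a tolerance independent of the network. For a feasible formation, bounded initial error and any chosen $p>1$, the gains are $O(N)$ and the peak error is $O(D^p)$, where $D$ is the depth of the digraph. Two lower bounds complete the picture. For exponentially unstable agents, the gain order is optimal up to a factor $\ln N$ among relative-feedback controllers with polynomial peak error. It is exactly optimal among scalar local diffusive laws that do not use $N$ (Theorem~\ref{universal}). In contrast, the standard node-based and edge-based laws need exponentially large gains for scalar unstable agents on certain digraphs (Theorem~\ref{expo}).

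Alternating maxima and minima is a known device in distributed computing. Tseng and Vaidya \cite{tseng} used it with phase lengths set by a known diameter. Charron-Bost and Moran \cite{moran} obtained consensus in linear time on fixed rooted digraphs of unknown size, and contrasted this with averaging; see also \cite{amortized}. Those algorithms pass messages and overwrite stored values that have no dynamics of their own. One-sided couplings in continuous time appear in \cite{manfredi}, and gains that increase along a vehicle string appear in \cite{khatir}. We also use the spread of the states as in \cite{moreau}, and the normal form of high-gain adaptive control \cite{ilchmann}. The new step is a contraction estimate for possibly unstable agents that holds for arbitrary, unequal gains. Its defect is charged to the agents whose gains are still too small, and the adaptive law limits the total charge to each of them.

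Section~\ref{prelim} states the problem. Sections~\ref{tvfsec} and \ref{tvftsec} treat TVF and TVFT, and Section~\ref{lowsec} gives the lower bounds. Examples and conclusions follow in Sections~\ref{exsec} and \ref{consec}.

\section{Preliminaries and Problem Statement}\label{prelim}
\subsection{Notations}
We write $\mathcal I_N=\{1,\dots,N\}$, with $N\ge2$. The Euclidean norm and its induced matrix norm are $\|\cdot\|$, and the vector $1$-norm is $\|\cdot\|_1$. For a scalar signal, $\|f\|_\infty=\sup_{t\ge0}|f(t)|$. For scalars $y_1,\dots,y_N$, let $\osc y=\max_iy_i-\min_iy_i$. Maxima of vectors and inequalities between vectors are componentwise. The indicator of a condition is $\mathbf 1_{\{\cdot\}}$.

Solutions are locally absolutely continuous, and differential relations hold almost everywhere. The maximum of finitely many absolutely continuous functions is absolutely continuous. Almost everywhere, its derivative equals that of any function attaining the maximum.

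\subsection{Graph Theory}
Let $\mathcal G$ be a digraph on $\mathcal I_N$. An edge $j\to i$ means that $i$ measures its state relative to $j$, and $\mathcal N(i)$ is the set of such in-neighbors $j$. A \emph{root} is a node with a directed path to every other node. The set $\mathcal R$ of roots is nonempty exactly when $\mathcal G$ has a DST. Every in-neighbor of a root is a root. The \emph{depth} is
\[
D=\max_{r\in\mathcal R,\ i\in\mathcal I_N}\operatorname{dist}(r,i)\le N-1,
\]
where $\operatorname{dist}$ counts the edges of a shortest directed path. With a unique root, $D$ is the least height of a DST. For a strongly connected digraph, it is the diameter.

\subsection{Problem Statement}
Consider the agents
\begin{equation}\label{agents}
\dot x_i=Ax_i+Bu_i+w_i,\qquad i\in\mathcal I_N,
\end{equation}
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$ and disturbances $w_i$. The pair $(A,B)$ is stabilizable. After redundant inputs are removed, $B$ has full column rank $m\ge1$.

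Given continuously differentiable offsets $h_i(t)$, put
\[
d_i=x_i-h_i,\qquad \Delta(t)=\max_{i,j}\|d_i(t)-d_j(t)\|.
\]

\begin{definition}[TVF]
The agents achieve the TVF if $\Delta(t)\to0$ from every initial state. The \emph{peak error} of a solution is $\|\Delta\|_\infty$.
\end{definition}

Split $u_i=u_i^0(t)+v_i$ into feedforward and feedback. Then
\begin{equation}\label{ddot}
\dot d_i=Ad_i+Bv_i+\omega_i,
\end{equation}
where $\omega_i=Ah_i+Bu_i^0-\dot h_i+w_i$. The signals $u_i^0$ and $w_i$ are measurable and locally bounded. Define the \emph{mismatch}
\[
\Omega(t)=\max_{i,j}\|\omega_i(t)-\omega_j(t)\|.
\]
We call the formation \emph{feasible} if $\Omega\equiv0$. For $u_i^0=K_0h_i$ and $w_i=0$, this is the feasibility condition of \cite[Algorithm~1]{yue}.

We seek one feedback law, designed from $(A,B)$ alone, that achieves the formation with gains and errors growing slowly with the network.

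\section{Max--Min Distributed Adaptive TVF}\label{tvfsec}
\begin{assumption}\label{dst}
The set of roots of $\mathcal G$ is nonempty.
\end{assumption}

Fix a period $\tau>0$. For $k\ge0$, let $t_k=k\tau$ and
\[
J_k^+=(t_k+\tfrac\tau4,\ t_k+\tfrac\tau2),\qquad
J_k^-=(t_k+\tfrac{3\tau}4,\ t_{k+1}).
\]
Agent $i$ has a direction signal $\sigma_i(t)\in\{-1,1\}$.

\begin{assumption}\label{clock}
One of the following holds.
\begin{itemize}
\item[(a)] Each $\sigma_i$ equals $1$ on every $J_k^+$, equals $-1$ on every $J_k^-$, and changes sign at most twice in each $(t_k,t_{k+1})$.
\item[(b)] $\mathcal G$ is strongly connected and $\sigma_i\equiv1$ for all $i$.
\end{itemize}
\end{assumption}

For (a), the agents may aim to switch at $t_k+\tau/8$ and $t_k+5\tau/8$, with individual timing errors up to $\tau/8$. A shared time base is already implicit in the offsets $h_i(t)$. Under (b), the feedback is time-invariant.

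The max--min adaptive controller is
\begin{align}
v_i&=\sigma_i g_i e_i,\qquad
e_i=\max_{j\in\mathcal N(i)\cup\{i\}}\sigma_iC(d_j-d_i),\label{ctrl}\\
\dot g_i&=\rho\,g_i^{\,2-p}\|e_i\|_1,\qquad g_i(0)=1,\label{adapt}
\end{align}
where $\rho>0$, $p\ge1$, and $C\in\mathbb R^{m\times n}$ is designed below. Note that $e_i\ge0$.

\begin{remark}
In each input channel, an agent follows its highest in-neighbor when $\sigma_i=1$ and its lowest when $\sigma_i=-1$. It ignores those that would pull it the other way. Its gain records the feedback effort it has spent, since \eqref{adapt} gives
\begin{equation}\label{effort}
g_i(t)^p=1+p\rho\int_0^t\|v_i(s)\|_1\,ds.
\end{equation}
\end{remark}

\subsection{Technical lemmas}
Since $(A+\frac\theta2I,B)$ is stabilizable for small $\theta>0$, there are $\eta,\theta>0$ and $P>0$ satisfying the standard inequality
\begin{equation}\label{lmi}
AP+PA^T-\eta BB^T+\theta P\le0,
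\end{equation}
which is also used in \cite{yue}. Set
\begin{equation}\label{Cdef}
C=(B^TP^{-1}B)^{-1}B^TP^{-1}.
\end{equation}
Choose $W\in\mathbb R^{(n-m)\times n}$ with $WB=0$ and $WPW^T=I$. Define
\begin{align}
&\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}
=\begin{pmatrix}C\\W\end{pmatrix}A\begin{pmatrix}B&PW^T\end{pmatrix},\nonumber\\
&b=\max\{m\|A_{11}\|,\ m\|A_{12}\|,\ \|A_{21}\|,\ \theta\},\label{bdef}
\end{align}
and $c_0=\max\{m\|C\|,\|W\|\}$. If $m=n$, everything involving $W$ is omitted. In this section, $c$ denotes constants that depend only on $A,B,P,W,\theta,\tau,p$. They never depend on $\mathcal G$, $N$, $\rho$ or the initial state.

\begin{lemma}[Normal form]\label{normal}
Let $y_i=Cd_i$, $z_i=Wd_i$, and
\[
Y=\sum_{l=1}^m\osc y^{(l)},\qquad Z=\max_{i,j}\|z_i-z_j\|,
\]
where $y^{(l)}$ collects the $l$th components of the $y_i$. Then $c^{-1}\Delta\le Y+Z\le c\Delta$. Moreover, $\dot y_i=f_i+v_i$ with
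\begin{align}
F:=\sum_{l=1}^m\osc f^{(l)}&\le b(Y+Z)+c_0\Omega,\label{Fineq}\\
\dot Z&\le-\tfrac\theta2Z+bY+c_0\Omega.\label{Zineq}
\end{align}
\end{lemma}

\begin{IEEEproof}
We have $CB=I$, $CPW^T=0$, $WB=0$ and $WPW^T=I$. Hence $d_i=By_i+PW^Tz_i$. The first claim follows from this and from
\[
\max_{i,j}\|y_i-y_j\|\le Y\le m\max_{i,j}\|y_i-y_j\|.
\]
By \eqref{ddot}, $f_i=A_{11}y_i+A_{12}z_i+C\omega_i$, which gives \eqref{Fineq}. Also $\dot z_i=A_{21}y_i+A_{22}z_i+W\omega_i$. Multiplying \eqref{lmi} by $W$ and $W^T$ gives $A_{22}+A_{22}^T\le-\theta I$. Differentiating $\|z_i-z_j\|$ at a maximizing pair now gives \eqref{Zineq}.
\end{IEEEproof}

The next lemma is the only place where the digraph enters. It imposes no relation between the gains of different agents.

\begin{lemma}[One period in one channel]\label{period}
Let scalars $y_i$ satisfy
\[
\dot y_i=f_i+\sigma_ig_ie_i,\qquad
e_i=\max_{j\in\mathcal N(i)\cup\{i\}}\sigma_i(y_j-y_i)
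\]
on $[t_k,T]$, where $T\le t_{k+1}$, the $f_i$ are integrable, and the $g_i\ge0$ are bounded and measurable. Put
\[
\Phi(t)=\int_{t_k}^t\osc f,\qquad H=\osc y(t_k)+\Phi(T).
\]
Under Assumptions~\ref{dst} and \ref{clock}:
\begin{enumerate}
\item $\osc y(t)\le H$ on $[t_k,T]$.
\item $\int_Jg_ie_i\le H$ for each interval $J\subset[t_k,T]$ on which $\sigma_i$ is constant.
\item If $T=t_{k+1}$, there are sets $\pi^+,\pi^-$ of at most $D$ agents each such that
\begin{equation}\label{key}
\osc y(T)\le\Phi(T)+\Pi^++\Pi^-,
\end{equation}
where $\Pi^\pm=\frac4\tau\sum_{i\in\pi^\pm}\int_{J_k^\pm}e_i$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Subtracting $\int_{t_k}^t\min_jf_j$ from every $y_i$ changes no difference between agents. We may thus assume $0\le f_i\le\dot\Phi$. Put $\tilde y_i=y_i-\Phi$.

Whatever the sign of $\sigma_i$, the coupling term is nonnegative at an agent with no lower in-neighbor, and nonpositive at an agent with no higher in-neighbor. Since $\mathcal R$ contains all its in-neighbors,
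\begin{equation}\label{mono}
\begin{gathered}
\min_iy_i\ \text{is nondecreasing},\\
\max_i\tilde y_i\ \text{and}\ \max_{r\in\mathcal R}\tilde y_r\ \text{are nonincreasing}.
\end{gathered}
\end{equation}
In particular,
\begin{equation}\label{range}
\min_jy_j(t_k)\le y_i(t)\le\max_jy_j(t_k)+\Phi(t),
\end{equation}
which proves 1).

For 2), let $J$ have endpoints $s\le s'$. If $\sigma_i=1$ on $J$, then $\int_Jg_ie_i\le y_i(s')-y_i(s)$. If $\sigma_i=-1$ on $J$, then
\[
\int_Jg_ie_i\le y_i(s)-y_i(s')+\Phi(s')-\Phi(s).
\]
Both bounds are at most $H$ by \eqref{range}.

For 3), write $J_k^+=(s_1,s_2)$ and $J_k^-=(s_3,T)$. Choose a root $r$ with the largest value $\mu=y_r(s_1)$ among the roots. Choose $i$ minimizing $y_i(s_2)$. Let $\pi^+$ consist of the nodes other than $r$ on a shortest path from $r$ to $i$. On $J_k^+$, every $y_j$ is nondecreasing, and $y_{j'}-y_j\le e_j$ for every edge $j'\to j$. Hence, for $t\in J_k^+$,
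\[
\mu-y_i(s_2)\le y_r(t)-y_i(t)\le\sum_{j\in\pi^+}e_j(t).
\]
Averaging over $J_k^+$ and using \eqref{mono} gives
\begin{equation}\label{low}
\min_jy_j(T)\ge\mu-\Pi^+.
\end{equation}

Under Assumption~\ref{clock}(b), all nodes are roots. Then \eqref{mono} gives $\max_jy_j(T)\le\mu+\Phi(T)$, so \eqref{key} holds with $\pi^-=\emptyset$.

Under Assumption~\ref{clock}(a), choose $i'$ maximizing $y_{i'}(T)$. Let $\pi^-$ consist of the nodes other than $r$ on a shortest path from $r$ to $i'$. On $J_k^-$, every $\tilde y_j$ is nonincreasing, and $y_j-y_{j'}\le e_j$ for every edge $j'\to j$. Also $\tilde y_r(s_3)\le\mu$ by \eqref{mono}. Hence, for $t\in J_k^-$,
\[
\tilde y_{i'}(T)-\mu\le\tilde y_{i'}(t)-\tilde y_r(t)\le\sum_{j\in\pi^-}e_j(t).
\]
Averaging gives $\max_jy_j(T)\le\mu+\Phi(T)+\Pi^-$. Together with \eqref{low}, this proves \eqref{key}.
\end{IEEEproof}

\begin{lemma}[Contraction with a defect]\label{contract}
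Let Assumptions~\ref{dst} and \ref{clock} hold, with $\tau\le\theta/(50b^2)$. Consider \eqref{ddot} and \eqref{ctrl} with any measurable, locally bounded gains $g_i\ge0$. Put $\epsilon=b\tau$ and
\[
V_k=Z(t_k)+4\epsilon Y(t_k),\qquad
\Omega_k=c_0\int_{t_k}^{t_{k+1}}\Omega.
\]
If the solution exists up to $T\in[t_k,t_{k+1}]$, then for each $i$,
\begin{equation}\label{within}
\Delta(T)+\int_{t_k}^T\|v_i\|_1\le c(V_k+\Omega_k).
\end{equation}
If it exists up to $t_{k+1}$ and $G\ge32D/\tau$, then
\begin{equation}\label{rec}
V_{k+1}\le(1-\tfrac{\theta\tau}4)V_k+3\Omega_k+16bS_k,
\end{equation}
where, for some set $\mathcal U_k$ of at most $2mD$ agents,
\[
S_k=\sum_{i\in\mathcal U_k}\int_{t_k}^{t_{k+1}}\|e_i\|_1\mathbf 1_{\{g_i<G\}}\,dt.
\]
\end{lemma}

\begin{IEEEproof}
Since $\theta\le b$, we have
\begin{equation}\label{eps}
\theta\tau\le\epsilon\le1/50,\qquad \epsilon^2\le\theta\tau/50.
\end{equation}
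Write $Y_k=Y(t_k)$ and $Z_k=Z(t_k)$. Let $\bar Y,\bar Z$ be the maxima of $Y,Z$ on $[t_k,T]$, and let $\bar\Phi=\int_{t_k}^TF$. Lemma~\ref{normal} and part 1) of Lemma~\ref{period} give
\begin{gather*}
\bar Y\le Y_k+\bar\Phi,\qquad \bar\Phi\le\epsilon(\bar Y+\bar Z)+\Omega_k,\\
\bar Z\le Z_k+\epsilon\bar Y+\Omega_k.
\end{gather*}
Thus $\bar Y+\bar Z\le2(Y_k+Z_k)+4\Omega_k$, and so
\begin{align}
\bar\Phi&\le2\epsilon(Y_k+Z_k)+2\Omega_k,\label{Phib}\\
\bar Y&\le\tfrac32Y_k+2\epsilon Z_k+2\Omega_k.\label{Yb}
\end{align}
Each $\sigma_i$ has at most three intervals of constancy in a period. Part 2) of Lemma~\ref{period} therefore gives
\begin{equation}\label{fuel}
\int_{t_k}^T\|v_i\|_1\le3(Y_k+\bar\Phi).
\end{equation}
These bounds prove \eqref{within}.

Now let $T=t_{k+1}$ and apply \eqref{key} in each channel. Let $\mathcal U_k$ be the union of the $2m$ sets $\pi^\pm$. In a given channel, part 2) of Lemma~\ref{period} gives
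\[
\int_{J_k^\pm}e_i\le\frac HG+\int_{J_k^\pm}e_i\mathbf 1_{\{g_i<G\}}.
\]
The terms $H/G$ contribute at most $8DH/(\tau G)\le H/4$ to $\Pi^++\Pi^-$. Summing over the channels and using \eqref{Phib},
\begin{align}
Y_{k+1}&\le\tfrac14Y_k+\tfrac54\bar\Phi+\tfrac4\tau S_k\nonumber\\
&\le(\tfrac14+\tfrac52\epsilon)Y_k+\tfrac52\epsilon Z_k+\tfrac52\Omega_k+\tfrac4\tau S_k.\label{Yrec}
\end{align}
By \eqref{Zineq} and \eqref{Yb},
\[
Z_{k+1}\le(\mathrm e^{-\theta\tau/2}+2\epsilon^2)Z_k+\tfrac32\epsilon Y_k+2\Omega_k.
\]
Combining the two inequalities,
\begin{align*}
V_{k+1}\le{}&(\mathrm e^{-\theta\tau/2}+12\epsilon^2)Z_k+(\tfrac58+\tfrac52\epsilon)\,4\epsilon Y_k\\
&+3\Omega_k+16bS_k.
\end{align*}
By \eqref{eps}, the first bracket is at most $1-\theta\tau/2+12.5\,\epsilon^2\le1-\theta\tau/4$. The second is at most $0.675\le1-\theta\tau/4$. This proves \eqref{rec}.
\end{IEEEproof}

\subsection{Main result}
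Algorithm~\ref{alg} collects the design steps. The threshold $G$ of Lemma~\ref{contract} appears only in the analysis.

\begin{algorithm}
\caption{Max--Min Controller Design}\label{alg}
\begin{enumerate}
\item Solve \eqref{lmi} for $\eta,\theta>0$ and $P>0$.
\item Compute $C$ and $b$ from \eqref{Cdef} and \eqref{bdef}.
\item Choose $0<\tau\le\theta/(50b^2)$, $\rho>0$ and $p\ge1$.
\end{enumerate}
\end{algorithm}

Let $\psi(D)=D^{p-1}$ if $p>1$, and $\psi(D)=1+\ln D$ if $p=1$.

\begin{theorem}[Main result for TVF]\label{main}
Let Assumptions~\ref{dst} and \ref{clock} hold, and design \eqref{ctrl}--\eqref{adapt} by Algorithm~\ref{alg}. Every solution exists on $[0,\infty)$. There is a constant $c$, independent of the network, of $\rho$ and of the initial state, with the following properties.
\begin{enumerate}
\item The error satisfies
\begin{gather}
\|\Delta\|_\infty\le c\big(\Delta(0)+\|\Omega\|_\infty+D\psi(D)/\rho\big),\label{peak}\\
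\limsup_{t\to\infty}\Delta(t)\le c\limsup_{t\to\infty}\Omega(t).\nonumber
\end{gather}
\item If $\Omega$ is integrable, the TVF is achieved and the gains converge. For every $i$,
\begin{gather*}
\int_0^\infty\Delta\le\Theta,\qquad\int_0^\infty\|v_i\|_1\le\Theta,\\
\|g_i\|_\infty\le(1+p\rho\Theta)^{1/p},
\end{gather*}
where $\Theta=c\big(\Delta(0)+\int_0^\infty\Omega+N\psi(D)/\rho\big)$.
\end{enumerate}
In particular, for a feasible formation, bounded $\Delta(0)$, and a fixed design with $p>1$,
\[
\|\Delta\|_\infty=O(D^p),\qquad
\|g_i\|_\infty=O(N^{1/p}D^{1-1/p})=O(N).
\]
For $p=1$, the bounds are $O(D\ln(2D))$ and $O(N\ln(2D))$.
\end{theorem}

\begin{IEEEproof}
For positive gains, the closed loop is locally Lipschitz in the state and measurable in time. It therefore has a unique maximal solution, along which $g_i\ge1$. On each period, \eqref{within} bounds $\Delta$ and $\int\|v_i\|_1$ for as long as the solution exists. Then \eqref{effort} bounds $g_i$, and \eqref{ddot} bounds $d_i$. There is thus no finite escape time.

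Take $G=\max\{1,32D/\tau\}$. Since $g_i$ is nondecreasing, \eqref{adapt} gives each agent the budget
\begin{equation}\label{budget}
\int_0^\infty\|e_i\|_1\mathbf 1_{\{g_i<G\}}\,dt
\le s_*:=\frac1\rho\int_1^G\xi^{p-2}\,d\xi.
\end{equation}
Here $s_*\le c\psi(D)/\rho$. A single period involves at most $2mD$ agents, and all periods together involve at most $N$. Hence
\begin{equation}\label{Sk}
S_k\le2mDs_*,\qquad\sum_{k\ge0}S_k\le Ns_*.
\end{equation}
In particular, $S_k\to0$. With $q=1-\theta\tau/4$, iteration of \eqref{rec} gives
\begin{equation}\label{conv}
V_k\le q^kV_0+\sum_{j<k}q^{k-1-j}(3\Omega_j+16bS_j),
\end{equation}
and $V_0\le c\Delta(0)$. Taking the supremum and the upper limit in \eqref{conv}, and using \eqref{within} and \eqref{Sk}, proves 1).

If $\Omega$ is integrable, summing \eqref{conv} gives
\[
\sum_{k\ge0}V_k\le\frac4{\theta\tau}\Big(V_0+3c_0\int_0^\infty\Omega+16bNs_*\Big).
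\]
Thus $V_k+\Omega_k\to0$, and $\Delta(t)\to0$ by \eqref{within}. Summing \eqref{within} over the periods bounds both integrals in 2). Equation \eqref{effort} then bounds the nondecreasing gains, so they converge. The final statements follow from $D<N$.
\end{IEEEproof}

\begin{remark}
The peak bound \eqref{peak} involves neither $N$ nor the degrees, and it holds under persistent disturbances. Such disturbances may, however, make the gains drift. If a bound on $D$ is known, one may use constant gains $g_i\ge32D/\tau$ instead. Then $S_k=0$ for $G=32D/\tau$, and Lemma~\ref{contract} gives
\[
\Delta(t)\le c\big(\mathrm e^{-\theta t/4}\Delta(0)+\|\Omega\|_\infty\big).
\]
The rate, overshoot and disturbance gain are then all independent of the network.
\end{remark}

\begin{remark}
Suppose that $\mathcal G$ varies measurably in time while its set of roots stays fixed and nonempty. The paths in Lemma~\ref{period} then vary with $t$, but their nodes other than $r$ always lie in $\mathcal I_N\setminus\{r\}$. Using this set for $\pi^\pm$ proves Theorem~\ref{main} with $N-1$ in place of $D$.
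\end{remark}

\section{Max--Min Distributed Adaptive TVFT}\label{tvftsec}
Let agents $1,\dots,M$ be leaders, with no in-neighbors and $u_l=0$. A nonzero leader input can be included in $w_l$. Fix $\beta_l>0$ with $\sum_{l=1}^M\beta_l=1$, and put $x_0=\sum_{l=1}^M\beta_lx_l$.

\begin{definition}[TVFT]
The agents achieve the TVFT if $x_i-h_i-x_0\to0$ for every follower $i$ and every initial state.
\end{definition}

Following \cite{dong}, call a follower \emph{well-informed} if it measures all leaders.

\begin{assumption}\label{informed}
Every follower is well-informed or is reachable from a well-informed follower. The well-informed followers know the $\beta_l$.
\end{assumption}

\subsection{Auxiliary system and control law}
As in \cite{yue}, we merge the leaders. Let $\mathcal G'$ consist of the followers, the edges among them, and a node $0$ with an edge to each well-informed follower. Node $0$ has state $x_0$, offset $h_0=0$ and residual $\omega_0=\sum_l\beta_lw_l$. The followers apply \eqref{ctrl}--\eqref{adapt} on $\mathcal G'$. Relative measurements suffice for this, because $x_0-x_i=\sum_l\beta_l(x_l-x_i)$.

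\subsection{Main result}
\begin{corollary}[Main result for TVFT]
Under Assumptions~\ref{clock}(a) and \ref{informed}, and with the design of Algorithm~\ref{alg}, Theorem~\ref{main} holds with $N,D,\Delta,\Omega$ computed on $\mathcal G'$. Every tracking error $\|x_i-h_i-x_0\|$ is at most $\Delta$. In particular, suppose that there are no disturbances and $\dot h_i=Ah_i+Bu_i^0$ for all followers. Then the TVFT is achieved with the gain and peak bounds stated for feasible formations.
\end{corollary}

\begin{IEEEproof}
Node $0$ is a root of $\mathcal G'$. It has no in-neighbors, so \eqref{ctrl} assigns it $v_0=0$, in agreement with $\dot x_0=Ax_0+\omega_0$. Theorem~\ref{main} therefore applies to $\mathcal G'$. Finally, $x_i-h_i-x_0=d_i-d_0$.
\end{IEEEproof}

\section{Lower Bounds on the Gains}\label{lowsec}
Throughout this section $h_i=u_i^0=w_i=0$, and agent $1$ is a leader with $u_1=0$.

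\subsection{Optimality of the linear order}
\begin{theorem}[Gains needed on a path]\label{universal}
Let $\mathcal G$ be the path $1\to2\to\dots\to N$.
\begin{enumerate}
\item Let $A$ have an eigenvalue with real part $a>0$. There is an initial state with $\Delta(0)=1$ such that any inputs satisfying
\begin{equation}\label{gain}
\|u_k(t)\|\le\gamma\sup_{s\le t}\|x_k(s)-x_{k-1}(s)\|,\quad k\ge2,
\end{equation}
produce
\[
1+\|\Delta\|_\infty\ge\frac1{\sqrt2}\exp\frac{a(N-1)}{\mathrm e(\|A\|+2\gamma\|B\|)}.
\]
Hence a peak error polynomial in $N$ requires $\gamma$ of order at least $N/\ln N$.
\item Let $A=a>0$, $B=1$ and $u_k=c_k(t)(x_{k-1}-x_k)$, with measurable $0\le c_k(t)\le\gamma_k<\infty$. From $x_1(0)=0$ and $x_k(0)=1$, $k\ge2$,
\begin{equation}\label{harm}
\sum_{k=2}^N\frac1{\gamma_k}\le\frac2a\ln(1+\|\Delta\|_\infty).
\end{equation}
If the $\gamma_k$ do not depend on $N$ and $\|\Delta\|_\infty=O(N^\nu)$ with $\nu>0$, then $\limsup_k\gamma_k/k\ge a/(2\nu)$.
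\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Let $\zeta$ be a unit left eigenvector for the given eigenvalue. Normalizing the larger of its real and imaginary parts gives a real unit vector $\xi$ with $|\zeta^*\xi|\ge1/\sqrt2$. Take $x_1(0)=\xi$ and $x_k(0)=0$ for $k\ge2$. Then $\|x_1(t)\|\ge\mathrm e^{at}/\sqrt2$.

Put $L=\|A\|+2\gamma\|B\|$ and $X_k(t)=\max_{j\ge k}\sup_{s\le t}\|x_j(s)\|$. By \eqref{gain}, $X_1(t)\le1+L\int_0^tX_1$, and $X_k(t)\le L\int_0^tX_{k-1}$ for $k\ge2$. Gr\"onwall's inequality and induction give
\[
X_N(t)\le\sum_{j\ge N-1}\frac{(Lt)^j}{j!}\le\exp\big(\mathrm eLt-(N-1)\big).
\]
At $t=(N-1)/(\mathrm eL)$, this yields $\Delta(t)\ge\|x_1(t)\|-1$, as required.

2) Assume $\|\Delta\|_\infty<\infty$. The differences $\delta_k=x_k-x_{k-1}$ satisfy $\dot\delta_k=(a-c_k)\delta_k+c_{k-1}\delta_{k-1}$, with the last term absent for $k=2$. They therefore stay nonnegative. Thus $0\le x_k\le\|\Delta\|_\infty$ and
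\[
\dot x_k\ge ax_k-\gamma_k(x_k-x_{k-1}).
\]
Let $I_k=\frac a2\int_0^\infty\mathrm e^{-at/2}x_k\,dt$. Integrating the last inequality against the same weight gives $\gamma_k(I_k-I_{k-1})\ge\frac a2(1+I_k)$. Consequently,
\[
\ln\frac{1+I_k}{1+I_{k-1}}\ge\frac{I_k-I_{k-1}}{1+I_k}\ge\frac a{2\gamma_k}.
\]
Summing, with $I_1=0$ and $I_N\le\|\Delta\|_\infty$, proves \eqref{harm}. If $\gamma_k\le\kappa k$ for all large $k$, the left side of \eqref{harm} is at least $\kappa^{-1}\ln N-O(1)$. This forces $\kappa\ge a/(2\nu)$.
\end{IEEEproof}

\begin{remark}
Part 1) allows nonlinear, dynamic and centrally designed controllers. Controller \eqref{ctrl} satisfies \eqref{gain} with $\gamma=\sqrt m\|C\|\max_i\|g_i\|_\infty$, and for scalar agents on a path it has the form in part 2). For any deterministic law that uses only time and the agent's own measurements, the trajectory of agent $k$ is the same for all $N\ge k$. So $\gamma_k=\|c_k\|_\infty$ does not depend on $N$. Within this class, gains $o(N)$ and a polynomial peak error are incompatible.
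\end{remark}

\subsection{Exponential gains of the standard laws}
Let $A=a>0$, $B=1$, $x_1\equiv0$ and $N\ge3$. We use the following form of the comparison principle.

\begin{lemma}[Barrier]\label{barrier}
Let $\dot x_k=ax_k+U_k(t,x)$ for $k\ge2$, where $U_k(t,\cdot)$ is a nondecreasing function of the differences $x_j-x_k$. Let $\phi\in\mathbb R^N$ satisfy $\phi_1=0$ and
\begin{equation}\label{sub}
a\phi_k+U_k(t,\phi)\ge0,\qquad k\ge2,\ t\ge T.
\end{equation}
If $x(T)\ge\phi$, then $x(t)\ge\phi$ for all $t\ge T$.
\end{lemma}

\begin{IEEEproof}
Let $\zeta=\max_{k\in\mathcal I_N}(\phi_k-x_k)$, so $\zeta\ge0$ and $\zeta(T)=0$. At a maximizer $k\ge2$, we have $x_j-x_k\ge\phi_j-\phi_k$ for all $j$. Hence $\dot\zeta\le-ax_k-U_k(t,\phi)\le a\zeta$. If $k=1$ is a maximizer, then $\dot\zeta=0$. Gr\"onwall's inequality gives $\zeta\equiv0$.
\end{IEEEproof}

Define two unweighted digraphs rooted at agent $1$. In both, $\mathcal N(N)=\{N-1\}$. For $2\le k<N$, let
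\begin{align*}
\mathcal G_1:\quad&\mathcal N(k)=\{k-1,N\},\\
\mathcal G_2:\quad&\mathcal N(k)=\{k-1\}\cup\{k+1,\dots,N\}.
\end{align*}
On $\mathcal G_1$, consider
\begin{equation}\label{node}
\begin{aligned}
u_k&=c_k(t)\,\chi(x_{k-1}-x_k,\ x_N-x_k),\quad 2\le k<N,\\
u_N&=c_N(t)(x_{N-1}-x_N).
\end{aligned}
\end{equation}
Here $\chi$ is symmetric, nondecreasing in each argument, and positively homogeneous of degree one. The gains $c_k\ge0$ are measurable and locally bounded, and may come from any rule. The case $\chi(s,s')=s+s'$ covers the node-based laws of \cite{li15,lv17}. On $\mathcal G_2$, consider the edge-based law
\begin{equation}\label{edge}
\begin{aligned}
u_k&=\sum_{j\in\mathcal N(k)}\alpha_{kj}(x_j-x_k),\\
\dot\alpha_{kj}&=\rho(x_j-x_k)^2,\qquad\alpha_{kj}(0)=1.
\end{aligned}
\end{equation}

\begin{theorem}[Exponential gains]\label{expo}
For these scalar agents, the following hold.
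\begin{enumerate}
\item On $\mathcal G_1$, start all followers at $1$ if $\chi(-1,1)\ge0$, and at $-1$ otherwise. If \eqref{node} gives $\Delta(t)\to0$, then
\[
\|c_N\|_\infty>a\,2^{N-2}.
\]
\item On $\mathcal G_2$, start all followers at $1$. For every $\rho>0$, law \eqref{edge} gives
\[
\max_{k,j}\|\alpha_{kj}\|_\infty\ge a^{5/11}(1.1)^{N-2}.
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Replacing $x$ by $-x$ replaces $\chi(s,s')$ by $-\chi(-s,-s')$. By symmetry, this reverses the sign of $\chi(-1,1)$. We may thus assume $\chi(-1,1)\ge0$. Put $\phi_k=1-2^{1-k}$ for $k<N$, and $\phi_N=1$. Regard the $c_k(t)$ along the solution as given functions of time. For $2\le k<N$,
\[
U_k(t,\phi)=c_k(t)2^{1-k}\chi(-1,1)\ge0.
\]
Also $a\phi_N+U_N(t,\phi)=a-2^{2-N}c_N(t)$. If $\|c_N\|_\infty\le a2^{N-2}$, Lemma~\ref{barrier} gives $x_N(t)\ge1$ for all $t$, so $\Delta$ does not tend to zero.

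2) The proof is given in the appendix.
\end{IEEEproof}

\begin{remark}
The errors are exponential as well. For \eqref{edge}, $\alpha_{kj}\le1+\rho\|\Delta\|_\infty\int_0^\infty\Delta$. For the law of \cite{lv17}, $c_N$ is bounded by a constant times $1+\|\Delta\|_\infty^2+\int_0^\infty\Delta^2$. In both cases $\|\Delta\|_\infty+\int_0^\infty\Delta$ is at least exponential in $N$, whereas it is $O(N^p)$ in Theorem~\ref{main} with $p>1$.
\end{remark}

\begin{remark}
The separation does not rest on the clock. Glue two copies of $\mathcal G_1$, or of $\mathcal G_2$, at node $1$, and let node $1$ measure both copies of node $2$. The resulting digraph is strongly connected. Run the node-based or edge-based law from $x_1(0)=0$, with opposite initial states and equal initial gains in the two copies. Symmetry and uniqueness give $x_1\equiv0$, so the exponential bounds persist. Theorem~\ref{main} applies there with time-invariant feedback.

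On general rooted digraphs, however, the alternation cannot be replaced by a fixed mixture of its two phases. Part 1) covers $\chi=\kappa_1\max\{0,s,s'\}+\kappa_2\min\{0,s,s'\}$ for all $\kappa_1,\kappa_2\ge0$.
\end{remark}

\begin{remark}
A known tree also avoids exponential gains, which supports the comparison made in \cite{yue}. Index the tree edges by their heads. The Lyapunov function in the proof of \cite[Theorem~1]{yue} is a sum of quadratic terms in the tree errors and in the deviations of the weights from constants $\phi_k$. That proof shows it to be nonincreasing if, for all $\xi$,
\[
2\sum_k\phi_k\xi_k\Big(\xi_k-\sum_{j\in\mathrm{ch}(k)}\xi_j\Big)\ge(\eta+2\|\tilde Q\|)\|\xi\|^2.
\]
Here $\mathrm{ch}(k)$ is the set of children of $k$, and the matrix $\tilde Q$ of \cite[Lemma~2]{yue} has norm at most $2N^2$ for unit weights. Let $n_k$ be the size of the subtree at $k$. The Cauchy--Schwarz and Young inequalities give
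\[
\frac{2\xi_k}{n_k}\sum_{j\in\mathrm{ch}(k)}\xi_j\le\frac{n_k-1}{n_k^2}\xi_k^2+\sum_{j\in\mathrm{ch}(k)}\frac{\xi_j^2}{n_j}.
\]
With $\phi_k=\kappa/n_k$, the quadratic form is thus at least $\kappa\sum_k\xi_k^2/n_k^2$. So $\kappa=N^2(\eta+4N^2)$ suffices, and the DST law has polynomial gains and peak error for bounded initial data. Theorem~\ref{main} needs neither the tree nor the children's states, and it reaches the linear order.
\end{remark}

\section{Examples}\label{exsec}
The numbers below are computed from the theorems. The constants have not been optimized.

\begin{example}[Size of the gains]
Let $A=B=1$. Algorithm~\ref{alg} admits $P=\theta=1$, $\eta=3$, $b=1$ and $\tau=1/50$. Take $p=2$ and $\rho=1$, so that $\dot g_i=e_i$. Let $\Omega\equiv0$ and $\Delta(0)=1$. Then \eqref{Yrec} reads $Y_{k+1}\le0.3Y_k+200S_k$, and $\sum_kS_k\le1600ND$ by \eqref{Sk}. By \eqref{Phib} and \eqref{fuel}, the effort in period $k$ is at most $3.12Y_k$. Hence \eqref{effort} gives $g_i\le1700N$ on every digraph with a DST.

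For $N=300$, this bound is $5.1\times10^5$. On $\mathcal G_2$, the edge-based law reaches a gain above $10^{12}$. On $\mathcal G_1$, every convergent law of the form \eqref{node} needs a gain above $10^{89}$.
\end{example}

\begin{example}[Rotating formation]
Take the unstable agents of \cite[Example~1]{yue}, with $B=(0,1)^T$ and $A$ as below, and choose $P$ as shown:
\[
A=\begin{pmatrix}0&1\\-1&2\end{pmatrix},\qquad
P=\begin{pmatrix}1&-1\\-1&2\end{pmatrix}.
\]
Then \eqref{lmi} holds with $\theta=1$ and $\eta=16$. We obtain $C=(1,1)$, $W=(1,0)$ and $b=4$, so $\tau=1/800$ is admissible. Offsets $h_i=r_i(\sin(t+\varphi_i),\cos(t+\varphi_i))^T$ are feasible with $u_i^0=(0,-2)h_i$. Each agent measures one scalar per in-neighbor, and the same design serves every network size.
\end{example}

\section{Conclusions}\label{consec}
One adaptive gain per agent, combined with one-sided coupling, achieves feasible formations with gains linear in the network size and a peak error polynomial in its depth. No spanning tree has to be known. For scalar unstable agents, the standard tree-free laws need exponential gains on some digraphs, and local diffusive laws with polynomial peak error cannot improve on the linear order. Two questions remain open: whether a controller with memory can attain these bounds on all rooted digraphs without synchronized clocks or messages, and whether general controllers can save the factor $\ln N$ left by Theorem~\ref{universal}.

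\appendix[Proof of Theorem~\ref{expo}, part 2]
Let $\gamma=\max_{k,j}\|\alpha_{kj}\|_\infty$. Since $(5/4)^{5/11}>1.1$, it suffices to derive a contradiction from
\begin{equation}\label{contra}
\gamma^{11/5}\le a(5/4)^{N-2}.
\end{equation}

\emph{Step 1: the limiting weights.} For $i,j\ge2$, put
\[
\bar\alpha_{ij}=1+\rho\int_0^\infty(x_i-x_j)^2\,dt.
\]
Any two distinct followers are joined by an edge of $\mathcal G_2$, so $\bar\alpha_{ij}\le\gamma$. Moreover, $\bar\alpha_{ij}\le2(\bar\alpha_{ki}+\bar\alpha_{kj})$ for $i,j,k\ge2$. Set $\Lambda_1=\gamma$, and $\Lambda_l=\max_{i,j\ge l}\bar\alpha_{ij}$ for $l\ge2$. Then
\[
\gamma=\Lambda_1\ge\dots\ge\Lambda_N=1,\qquad\alpha_{k,k-1}(t)\le\Lambda_{k-1}.
\]
For $2\le k<l$, we have $\sum_{j\ge l}\bar\alpha_{kj}\ge\Lambda_l/2$. This is immediate if $\Lambda_l=1$. Otherwise it follows from the triangle-type inequality applied to the two distinct nodes attaining $\Lambda_l$. As the weights converge, there is $T$ such that
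\begin{equation}\label{tail}
\sum_{j\ge l}\alpha_{kj}(t)\ge\Lambda_l/4,\qquad2\le k<l,\ t\ge T.
\end{equation}

\emph{Step 2: a barrier.} Set $\delta_N=R_N=1$. For $k=N-1,\dots,2$, define
\[
\delta_k=\frac{R_{k+1}}{4\Lambda_{k-1}},\qquad R_k=R_{k+1}+\Lambda_k\delta_k.
\]
Thus $R_k=\sum_{l\ge k}\Lambda_l\delta_l$. Let $\phi_1=0$ and $\phi_k=\sum_{l=2}^k\delta_l$. For $2\le k<N$ and $t\ge T$, \eqref{tail} gives
\begin{align*}
U_k(t,\phi)&=\sum_{l>k}\delta_l\sum_{j\ge l}\alpha_{kj}(t)-\alpha_{k,k-1}(t)\delta_k\\
&\ge R_{k+1}/4-\Lambda_{k-1}\delta_k=0.
\end{align*}
By the weighted arithmetic--geometric mean inequality,
\[
\frac{R_k}{R_{k+1}}=1+\frac{\Lambda_k}{4\Lambda_{k-1}}\ge\frac54\Big(\frac{\Lambda_k}{\Lambda_{k-1}}\Big)^{1/5}.
\]
The product telescopes to $R_2\ge(5/4)^{N-2}\gamma^{-1/5}$. Since $\phi_N\ge R_2/\gamma$, \eqref{contra} yields
\[
a\phi_N+U_N(t,\phi)\ge a(5/4)^{N-2}\gamma^{-6/5}-\gamma\ge0.
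\]
Hence $\phi$ satisfies \eqref{sub}, and so does every positive multiple of $\phi$.

\emph{Step 3: the contradiction.} Lemma~\ref{barrier} with the zero barrier gives $x\ge0$. Hence $\dot x_k\ge-N\gamma x_k$, so $x_k(T)>0$ for $k\ge2$. Choose $\varepsilon>0$ with $x(T)\ge\varepsilon\phi$. By Lemma~\ref{barrier}, $x_2(t)\ge\varepsilon\delta_2>0$ for all $t\ge T$. Then $\dot\alpha_{21}=\rho x_2^2$ makes $\alpha_{21}$ unbounded, which contradicts \eqref{contra}.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{oh} K.-K. Oh, M.-C. Park, and H.-S. Ahn, ``A survey of multi-agent formation control,'' \emph{Automatica}, vol.~53, pp.~424--440, 2015.

\bibitem{dong} X.~Dong and G.~Hu, ``Time-varying formation tracking for linear multiagent systems with multiple leaders,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~7, pp.~3658--3664, 2017.

\bibitem{yu12} W.~Yu, P.~DeLellis, G.~Chen, M.~di Bernardo, and J.~Kurths, ``Distributed adaptive control of synchronization in complex networks,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~8, pp.~2153--2158, 2012.

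\bibitem{li13} Z.~Li, W.~Ren, X.~Liu, and L.~Xie, ``Distributed consensus of linear multi-agent systems with adaptive dynamic protocols,'' \emph{Automatica}, vol.~49, no.~7, pp.~1986--1995, 2013.

\bibitem{li15} Z.~Li, G.~Wen, Z.~Duan, and W.~Ren, ``Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~4, pp.~1152--1157, 2015.

\bibitem{lv17} Y.~Lv, Z.~Li, Z.~Duan, and G.~Feng, ``Novel distributed robust adaptive consensus protocols for linear multi-agent systems with directed graphs and external disturbances,'' \emph{Int. J. Control}, vol.~90, no.~2, pp.~137--147, 2017.

\bibitem{lv22} Y.~Lv and Z.~Li, ``Is fully distributed adaptive protocol applicable to graphs containing a directed spanning tree?'' \emph{Sci. China Inf. Sci.}, vol.~65, no.~8, art.~189203, 2022.

\bibitem{hu} J.~Hu, P.~Bhowmick, and A.~Lanzon, ``Distributed adaptive time-varying group formation tracking for multiagent systems with multiple leaders on directed graphs,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~7, no.~1, pp.~140--150, 2020.

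\bibitem{stoorvogel} A.~A. Stoorvogel, A.~Saberi, and D.~Nojavanzadeh, ``Scale-free $\delta$-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances,'' arXiv:2602.10523, 2026.

\bibitem{yu15} W.~Yu, J.~Lu, X.~Yu, and G.~Chen, ``Distributed adaptive control for synchronization in directed complex networks,'' \emph{SIAM J. Control Optim.}, vol.~53, no.~5, pp.~2980--3005, 2015.

\bibitem{yu18} Z.~Yu, D.~Huang, H.~Jiang, C.~Hu, and W.~Yu, ``Distributed consensus for multiagent systems via directed spanning tree based adaptive control,'' \emph{SIAM J. Control Optim.}, vol.~56, no.~3, pp.~2189--2217, 2018.

\bibitem{yue} D.~Yue, S.~Baldi, J.~Cao, Q.~Li, and B.~De Schutter, ``A directed spanning tree adaptive control framework for time-varying formations,'' arXiv:2005.01349, 2020. Revised version in \emph{IEEE Trans. Control Netw. Syst.}, doi:10.1109/TCNS.2021.3050332.

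\bibitem{olshevsky} A.~Olshevsky and J.~N. Tsitsiklis, ``Convergence speed in distributed consensus and averaging,'' \emph{SIAM J. Control Optim.}, vol.~48, no.~1, pp.~33--55, 2009.

\bibitem{moran} B.~Charron-Bost and S.~Moran, ``MinMax algorithms for stabilizing consensus,'' arXiv:1906.09073, 2019.

\bibitem{wu} X.~Wu, X.~Liu, C.~Zhang, T.~Chen, and W.~Lu, ``Spectral sensitivity of directed weighted networks: Why weakening edges may trigger synchronization,'' arXiv:2605.11728, 2026.

\bibitem{tseng} L.~Tseng and N.~H. Vaidya, ``Crash-tolerant consensus in directed graphs,'' arXiv:1412.8532, 2014.

\bibitem{amortized} B.~Charron-Bost, M.~F\"ugger, and T.~Nowak, ``Amortized averaging algorithms for approximate consensus,'' arXiv:1512.04222, 2015.

\bibitem{manfredi} S.~Manfredi and D.~Angeli, ``Necessary and sufficient conditions for consensus in nonlinear monotone networks with unilateral interactions,'' \emph{Automatica}, vol.~77, pp.~51--60, 2017.

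\bibitem{khatir} M.~E. Khatir and E.~J. Davison, ``Decentralized control of a large platoon of vehicles using non-identical controllers,'' in \emph{Proc. Amer. Control Conf.}, 2004.

\bibitem{moreau} L.~Moreau, ``Stability of continuous-time distributed consensus algorithms,'' in \emph{Proc. IEEE Conf. Decision Control}, 2004.

\bibitem{ilchmann} A.~Ilchmann, \emph{Non-Identifier-Based High-Gain Adaptive Control}. Springer, 1993.
\end{thebibliography}
\end{document}
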